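# Does It Matter How the Labels Are Flipped in Label Noise Gradient Descent?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Label noise gradient descent (GD) flips a random set of training labels at every step. Huang et al. (2025) studied independent flips as a remedy for a low signal-to-noise ratio (SNR) in a two-layer convolutional network. We show that, at a fixed flip rate, the joint law of the flips decides what this network ends up learning. Let $\nu$ be the variance of the number of flips in a class, divided by its binomial value. For small learning rates and high-dimensional Gaussian noise there is a sharp threshold at $\nu\cdot\mathrm{SNR}^2=1$, and it is the *strong* signals that are lost. Above the threshold the network trades the signal for memorized noise, and its test error returns to chance level. Independent flips fail in this way whenever $\mathrm{SNR}>1$. Below the threshold memorization is erased. Flipping a fixed number of labels in each class gives $\nu=0$. We prove that this rule erases memorization at every SNR, even when the noise patches are linearly dependent or correlated with the labels.

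## 1 Introduction

In the signal-noise model, a network can fit its training set in two ways. It can learn a signal shared by a whole class, or it can memorize a noise patch in each example. For standard GD a strong signal leads to the first outcome and a weak one to the second [2, 3]. Huang et al. [1] proposed to help weak signals by flipping each label independently at every step.

They also remarked that flipping agrees with label smoothing in expectation, although the two dynamics may differ. Many other rules have that same expectation. One could flip a fixed number of labels, or a fixed number in each class, or all labels at once. The signal responds to the *total* of the flips in a class, whereas a memorized patch responds to a *single* flip. This suggests a question:

> *With the flip rate held fixed, which joint laws of the flips select the signal, and which select memorization?*

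### 1.1 Our contributions

The answer depends on one number, the dispersion $\nu$ of the number of flips in a class.

**Theorem 1.1 (Informal).** *Take the network and Gaussian data of [1], with small initialization, large dimension and small learning rate $\eta$. After order $\eta^{-2}$ steps, with high probability:*

1. *If $\nu\,\mathrm{SNR}^2>1$, the test error is at least $1/2-o(1)$, although every training example is classified correctly. If $n\,\mathrm{SNR}^2$ exceeds a logarithmic threshold, the same run had small test error earlier.*
2. *If $\nu\,\mathrm{SNR}^2<1$, the signal supplies almost the whole margin and the test error is small.*

For two balanced classes this gives the following thresholds.

| Flip law | $\nu$ | Signal is lost when |
|---|---|---|
| All labels together | $n/2$ | $\mathrm{SNR}^2>2/n$ |
| Independent, as in [1] | $1$ | $\mathrm{SNR}^2>1$ |
| Fixed number overall | $n/(2n-2)$ | $\mathrm{SNR}^2>2-2/n$ |
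| Fixed number per class (*stratified*) | $0$ | never |

- **Provable forgetting.** We locate the time at which a generalizing network turns into a memorizing one. We also show that it does not recover for $\exp(\eta^{-\Omega(1)})$ steps.
- **A remedy with no overhead.** Stratified flips erase memorization for every training set whose noise patches are orthogonal to the signal, nonzero, and not confined to one ray within a class. No relation between dimension and sample size is needed.

## 2 Problem Setup

**Data generating process.** We use the model of [1, 2].

**Definition 2.1.** Fix $\mu\in\mathbb R^d\setminus\{0\}$. An example with label $y\in\{\pm1\}$ has two patches, $y\mu$ and $\xi$, where $\xi\perp\mu$. In the *Gaussian model*, $y$ is uniform and, independently, $\xi\sim N(0,\sigma_p^2(I-\mu\mu^\top/\|\mu\|^2))$.

We condition on the $n$ training labels. Write $I_y=\{i:y_i=y\}$ and assume $n_y=|I_y|\ge1$.

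**Neural network and loss function.** With $\sigma(u)=(u_+)^2$, the network is
$$f=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\,\big[\sigma(\langle w_{j,r},y\mu\rangle)+\sigma(\langle w_{j,r},\xi\rangle)\big].$$
Let $f_i$ be its value on example $i$. In the Gaussian model the initial weights have independent $N(0,\sigma_0^2)$ entries, and $\mathrm{err}=\mathbb P(y\ne\operatorname{sign}f)$ is the test error. We use the units
$$s=\mathrm{SNR}^2=\frac{\|\mu\|^2}{\sigma_p^2d},\qquad a=\sigma_0\sigma_p\sqrt d,\qquad h=\frac{\eta\sigma_p^2d}{nm},\qquad x_i=\frac{\xi_i}{\sigma_p\sqrt d}.$$
For non-Gaussian data, $\sigma_p>0$ is an arbitrary unit. Let $K$ be the Gram matrix of the $x_i$.

Signal learning and noise memorization are measured by
$$A_y=\frac1m\sum_r\sigma(\langle w_{y,r},y\mu\rangle),\qquad P_i=\frac1m\sum_r\sigma(\langle w_{y_i,r},\xi_i\rangle).$$
Define $B_y$ and $Q_i$ in the same way from the opposite filters $w_{-y,r}$ and $w_{-y_i,r}$. With $S_y=A_y-B_y$, the margin is $y_if_i=S_{y_i}+P_i-Q_i$.

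**Label noise GD with a general flip law.**

**Definition 2.2.** A *flip law* is the law of a random set $F\subseteq[n]$ with $\mathbb P(i\in F)=p_{y_i}\in(0,1/2)$. It may depend on the labels, but not on the patches or the weights. Put
$$\kappa_y=p_y(1-p_y),\qquad z_y=\log\frac{1-p_y}{p_y},\qquad \nu_y=\frac{\operatorname{Var}|F\cap I_y|}{n_y\kappa_y}\in[0,n_y],\qquad\nu=\max_y\nu_y .$$
The *stratified* law takes independent uniform subsets of the two classes, of fixed sizes $1\le k_y<n_y/2$. It has $p_y=k_y/n_y$ and $\nu=0$.

> **Algorithm 1.** At each step, draw a fresh $F$ from the flip law. Set $\tilde y_i=-y_i$ for $i\in F$ and $\tilde y_i=y_i$ otherwise. Take a gradient step of size $\eta$ on $\frac1n\sum_i\log(1+\exp(-\tilde y_if_i))$.

The expected loss of example $i$ is smallest at margin $z_{y_i}$. We write $z_{\min},z_{\max}$ for the smaller and larger of $z_{\pm1}$.

Let $\zeta_i=p_{y_i}-\mathbf 1\{i\in F\}$ be the centered flips. Their effect on the noise patches is measured by
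$$\lambda=\min_{c\ge0,\ \|c\|=1}\ \mathbb E\Big\|\sum_i c_i\,y_i\,\kappa_{y_i}^{-1/2}\zeta_i\,x_i\Big\|^2 .$$
Always $\lambda\ge\lambda_{\min}(K)$. For stratified flips, $\lambda>0$ provided no patch is zero and neither class has all its noise patches on one ray (Lemma B.1).

## 3 Main results

Below, $C$ is a large absolute constant and $\delta\in(0,1/2)$.

**Assumption 3.1.** The data and initialization follow the Gaussian model, and:

- (i) $m\ge C\log(n/\delta)$ and $(1+s)a^2\le z_{\min}/100$.
- (ii) $\nu_ys>1$ for both classes, $d\ge\Lambda^C$ and $h\le\Lambda^{-C}$, where
$$\Lambda=\max\{n,\ m,\ s,\ 1/a,\ 1/\delta,\ 1/p_{\pm1},\ 1/(\nu_{\pm1}s-1)\}.$$

The conditions on $d$ and $h$ are separate, so the learning rate may be arbitrarily small in a fixed dimension. We begin with the negative result.

**Theorem 3.2 (Forgetting above the threshold).** *Under Assumption 3.1, set*
$$T_y=\frac1{4\kappa_y(\nu_ys-1)h^2},\qquad b_y=\log\frac{z_y}{a^2}.$$
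*With probability at least $1-\delta$, the following hold for all $h^{-3/2}\le t\le\exp(h^{-1/5})$.*

1. *The training set is fitted: $|y_if_i-z_{y_i}|\le a^2/100$ for every $i$.*
2. *If $sn_y\ge\log\frac{4z_y}{sa^2}$ and $t\le(b_y-3)T_y$ for both classes, then $\mathrm{err}\le2\exp(-z_{\min}/(32a^2))$.*
3. *If $t\ge\big(b_y+3+\frac2{sn_y}\log(1+4ms/\delta^2)\big)T_y$ for both classes, then $\mathrm{err}\ge\frac12-\delta$.*

For independent flips at rate $p$, large $n$ and small $a$, the collapse therefore occurs near step
$$\frac{n^2m^2\log(z/a^2)}{4p(1-p)\,\eta^2\,\sigma_p^2d\,(\|\mu\|^2-\sigma_p^2d)},\qquad z=\log\frac{1-p}{p}.$$

The positive result makes no distributional assumption. Define
$$\mathcal E=\sum_i(P_i+Q_i)+\sum_y(S_y-z_y)^2 .$$
This vanishes exactly when no neuron responds to any training noise patch and the signal alone gives the optimal margin.

**Theorem 3.3 (Erasure below the threshold).** *Fix any training set as in Definition 2.1, any width, any initialization with $A_{\pm1}>0$, and any flip law with $\lambda>\nu s$. There are an absolute constant $c>0$ and a constant $C_*$ independent of $h$ with the following property. If $h\le1/C_*$, then with probability at least $1-\exp(-h^{-1/5})$,*
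$$\mathcal E_t\le C_*\big(\exp(-h^2t/C_*)+h^c\big)\qquad\text{for all }t\le h^{-2-c}.$$

**Corollary 3.4 (Generalization).** *Take the Gaussian model with Assumption 3.1(i). Suppose either that the flips are stratified and $d\ge3$, or that $\nu s<1$ and $d\ge C(n+\log(1/\delta))/(1-\nu s)^2$. With probability at least $1-\delta$ over the data and initialization, Theorem 3.3 applies. On its event, after enlarging $C_*$, every $t\in[C_*h^{-2},h^{-2-c}]$ satisfies*
$$\mathrm{err}\le2\exp\left(-\frac{z_{\min}}{32a^2+16z_{\max}\,(\sigma_p^2/\|\mu\|^2)\log\frac{4z_{\max}}{sa^2}}\right).$$

At a fixed SNR the second term in the denominator tends to zero as $d\to\infty$. Theorem 3.2 and Corollary 3.4 thus meet at $\nu s=1$.

**Remark 3.5.** In Theorem 3.3 the noise patches may reveal the labels. Suppose that $\xi_i=y_i\xi_0$ for all but one example in each class, and that the two exceptional patches point in other directions. Stratified flips erase this shortcut, whatever its strength relative to $\mu$.

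**Comparison with Huang et al. [1].** Their guarantee concerns independent flips, $\mathrm{SNR}=\tilde O(n^{-1/2})$, $d=\tilde\Omega(n^2)$ and one stopping time. Ours cover general flip laws and every SNR away from the threshold, and they hold over whole time intervals. They do not contain that guarantee: we need smaller learning rates and more steps, and Corollary 3.4 is informative only when $\|\mu\|/\sigma_p$ is large. We use no result of [1].

**Comparison with the theory of slow drift.** Li, Wang and Arora [7] describe the limit $\eta\to0$ for general noise covariances, near a smooth manifold of minimizers on which the Hessian has constant rank. These hypotheses fail here. The activation is not twice differentiable, and the Jacobian of the $n$ outputs drops to rank two where $\mathcal E=0$. Our proofs treat the discrete iteration directly, starting from initialization.

## 4 Proof Sketch

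This section derives the update rules and states the two main estimates. Full proofs are in Appendices B–D.

### 4.1 Signal-noise decomposition

Rescale each filter by $\sigma_p\sqrt{d/m}$. Let $\theta_{j,r}$ be its projection on $\operatorname{span}(\mu,\xi_1,\dots,\xi_n)$; the remaining part never changes. Let $v_{j,r}$ and $\bar v_{j,r}$ be the components orthogonal to $\mu$ of $\theta_{j,r}$ and of the whole rescaled filter, respectively. Put $u_{j,r,i}=\langle v_{j,r},x_i\rangle$, so that $P_i=\sum_r\sigma(u_{y_i,r,i})$.

Let $e_i=y_if_i-z_{y_i}$. Let $J$ be the Jacobian of $e$ in $\theta$, and $H=JJ^\top$. With the logistic function $\varsigma$, put $\phi_i=\varsigma(z_{y_i}+e_i)-\varsigma(z_{y_i})$. We write $\Delta$ for a one-step increment and $\mathbb E_t$ for expectation given the past. Algorithm 1 reads
$$\Delta\theta=hJ^\top g,\qquad g=\zeta-\phi,\qquad |g_i|\le1 .\tag{1}$$
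With $G_y=\sum_{i\in I_y}g_i$ and $2hsn<1$, the two components of (1) give
$$A_y\leftarrow A_y(1+2hsG_y)^2,\qquad B_y\leftarrow B_y(1-2hsG_y)^2,\tag{2}$$
$$\Delta v_{j,r}=2hj\sum_iy_ig_i\,(u_{j,r,i})_+\,x_i .\tag{3}$$
In particular $A_yB_y$ never increases. Also $\phi_i$ has the sign of $e_i$, and $|(\log\varsigma')'|\le1$ gives
$$\kappa_{y_i}\big(1-\exp(-|e_i|)\big)\le|\phi_i|\le|e_i|/4,\qquad|\phi_i-\kappa_{y_i}e_i|\le e_i^2 .\tag{4}$$

### 4.2 Proof Sketch for Theorem 3.2

If $K=I$, a step multiplies $P_i$ by $(1+2hg_i)^2$. The first-order terms then cancel in
$$\frac1s\Delta\log A_y-\sum_{i\in I_y}\Delta\log P_i=-4h^2\Big(sG_y^2-\sum_{i\in I_y}g_i^2\Big)+O(h^3).$$
Once the data are fitted, the bracket has mean close to $n_y\kappa_y(\nu_ys-1)$. This is the origin of the threshold.

When $K\ne I$, each step also contains cross terms of first order in $h$. We show that they nearly telescope, which gives the following lemma.

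**Lemma 4.1 (Balance).** *Under Assumption 3.1, put $\varepsilon_0=10^{-6}\Lambda^{-4}$ and $X_y=\frac1{n_y}\sum_{i\in I_y}\log\frac{P_i(t)}{P_i(0)}$. With probability at least $1-\delta$, the initial estimates of Lemma B.2 hold, and for all $t\le\exp(h^{-1/5})$, both classes and all $i\in I_y$,*
$$\Big|\frac1{sn_y}\log\frac{A_y(t)}{A_y(0)}-X_y+\frac t{T_y}\Big|\le\varepsilon_0\Big(1+\frac t{T_y}\Big),\tag{5}$$
$$\frac1{sn_y}\log\frac{B_y(t)}{B_y(0)}\le-X_y+\varepsilon_0,\tag{6}$$
$$\big|P_i(t)Q_i(t)-(1-8\kappa_yh^2)^tP_i(0)Q_i(0)\big|\le\varepsilon_0 .\tag{7}$$
*Moreover $P_i,Q_i$ stay below a fixed power of $\Lambda$, and $\|e_t\|\le a^2/100$ once $t\ge h^{-3/2}$.*

Since the $P_i$ are bounded, (5) forces $A_y$ to decay exponentially.

### 4.3 Proof Sketch for Theorem 3.3

For arbitrary patches the cross terms are large, so we use a potential instead:
$$V=\|v\|^2+D,\qquad D=\frac1s\sum_y\Big(A_y+B_y-z_y-z_y\log\frac{A_y}{z_y}\Big)\ge0 .$$
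Let $R=\mathbb E\|J^\top\zeta\|^2$ be the variance of the gradient noise. Its value at a solution with $A_y=z_y$ and $B_y=P_i=Q_i=0$ is $R_*=4s\sum_y\nu_yn_y\kappa_yz_y$.

Each step adds about $h^2(R+R_*)$ to $V$. The noise also keeps the residuals away from zero, and correcting them removes at least about $2h^2R$ on average. We prove this without any lower bound on $H$.

**Proposition 4.2 (Energy inequality).** *There is an absolute $c>0$ with the following property. Suppose*
$$L:=h^{-c}\ge\max\{2,\ n,\ m,\ s,\ 1/s,\ 1/p_{\pm1},\ \max_i\|x_i\|,\ V_0\}.$$
*With probability at least $1-\exp(-h^{-1/5})$, for all $t_1\le t_2\le L/h^2$,*
$$V_{t_2}+h^2\sum_{t_1\le t<t_2}\big(R_t-R_*+h^{-1/2}\|e_t\|^2\big)\le V_{t_1}+1/L .\tag{8}$$

When $\lambda>\nu s$, the summand controls $\mathcal E$, so most iterates are good. To reach every late iterate, we use the fact that a filter moves only along patches on which it is active.

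## 5 Conclusion and limitation

Flip laws with the same expected update can drive this network to opposite solutions. In high dimension the outcome is decided by $\nu\,\mathrm{SNR}^2$, and stratifying the flips removes the failure at high SNR.

**Limitations.** The proofs use the squared ReLU, exact orthogonality of signal and noise, and small learning rates. The exponents $C$ and $c$ are not optimized. The constant $C_*$ may be exponentially large, although the time-averaged bound (13) needs only an inverse-polynomial step size. We do not treat the boundary $\nu_ys=1$, or two classes on opposite sides of it. No experiments were run.

# Appendix

## A Additional related works

**Label noise SGD.** Independent label noise penalizes the trace of the Hessian [5–7]. Global results are known for quadratically parametrized linear models [7–9] and matrix sensing [11]. They are also known for two-layer networks with linearly independent inputs and certain smooth activations [10]. Two-layer linear dynamics are studied in [12].

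For independent flips, $\mathrm{SNR}=1$ is the point where the memorizing solution becomes flatter than the signal solution. Wen et al. [13] constructed flattest minimizers that do not generalize, and found experimentally that sharpness minimization can fail. Theorem 3.2 proves such a failure along a training trajectory.

The importance of the noise covariance is the theme of [8]. Perturbations anticorrelated in time appear in [14], and attraction to invariant sets through gradient noise in [15]. We know of no earlier threshold in terms of the correlation of flips across examples.

**Signal-noise data models.** Meng et al. [4] analyze an explicit per-example gradient penalty for the same network, assuming $\|\mu\|\ll\sigma_p\sqrt d$. They observe that it suppresses the large noise patch more than the small signal patch.

**Techniques.** Logarithmic coordinates and entropy potentials are standard for quadratic parametrizations; see [8, 9]. The decay of $P_iQ_i$ is analogous to the determinant decay in [16]. The factor two in Section 4.3 is a fluctuation-dissipation relation in the sense of [17]. Our correctors are instances of the perturbed test function method [18].

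## B Preliminary Lemmas

**Lemma B.1.** *Every flip law has $\lambda\ge\lambda_{\min}(K)$. Stratified flips have $\lambda>0$ if all $x_i\ne0$ and neither class has all its $x_i$ on one ray.*

*Proof.* The first claim follows from $\mathbb E\zeta_i^2=\kappa_{y_i}$. For stratified flips, distinct indices in class $y$ have covariance $-\kappa_y/(n_y-1)$. The expectation defining $\lambda$ therefore equals
$$\sum_y\frac{n_y}{n_y-1}\sum_{i\in I_y}\Big\|c_ix_i-\frac1{n_y}\sum_{k\in I_y}c_kx_k\Big\|^2 .$$
It vanishes only if $c_ix_i$ is constant on each class. For $c\ge0$ this forces $c=0$. Compactness finishes the proof. ∎

**Lemma B.2.** *Under Assumption 3.1(i), with probability at least $1-\delta/4$, the initial values satisfy $A_y,B_y\in[sa^2/4,sa^2]$ and $\|\bar v\|^2\le3a^2d$. Under all of Assumption 3.1, with probability at least $1-\delta/2$, they also satisfy the following, where $\rho=d^{-1/3}$:*

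- *$P_i,Q_i\in[a^2/4,a^2]$ and $|u_{j,r,i}|\le a$.*
- *$K$ and the Gram matrix of the vectors $\sqrt{m/(a^2d)}\,\bar v_{j,r}$ are entrywise within $\rho$ of the identity.*

*Proof.* Given the data, $A_y,B_y$ are distributed as $sa^2$ times an average of $m$ independent copies of $\sigma(Z)$, where $Z\sim N(0,1)$. The same holds for $P_i,Q_i$ with the factor $a^2\|x_i\|^2$. Here $\mathbb E\sigma(Z)=1/2$. Also $u_{j,r,i}\sim N(0,a^2\|x_i\|^2/m)$ and $\|\bar v\|^2\sim(a^2/m)\chi^2_{2m(d-1)}$.

By Bernstein's inequality, each Gram entry fails with probability at most $2\exp(-\Omega(d^{1/3}))$. Each remaining bound fails with probability at most $2\exp(-\Omega(m))$. Take a union bound. ∎

Throughout the proofs we write $\omega_t=h\|e_t\|^2+h^2$.

**Lemma B.3.** *Let $\Gamma\ge1$ and $h\le\Gamma^{-4}$. Suppose that before a stopping time $\mathcal T$ an adapted process $Y$ satisfies*
$$\omega_t\le\Gamma h,\qquad\mathbb E_t\Delta Y\le-\omega_t/\Gamma,\qquad(\Delta Y)^2\le\Gamma h\,\omega_t .$$
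*Then, with probability at least $1-(T+1)\exp(-h^{-1/4})$, we have $Y_{t_2}\le Y_{t_1}+h^{1/4}$ for all $t_1\le t_2\le T\wedge\mathcal T$.*

*Proof.* Since $h^{-1/2}|\Delta Y|\le1$, the bound $\exp(x)\le1+x+x^2$ gives
$$\mathbb E_t\exp(h^{-1/2}\Delta Y)\le1-\omega_t(h^{-1/2}/\Gamma-\Gamma)\le1.$$
Apply Ville's maximal inequality to the stopped supermartingale from each starting time $t_1$. ∎

We also use summation by parts in the following form.

> **(S)** For $0<\beta<1$, the sum $\sum_{k<t}(1-\beta)^{t-1-k}\Delta Y_k$ is a convex combination of the differences $Y_t-Y_{t-l}$, and the mean of $l$ is at most $1/\beta$.

Indeed, take $l$ geometric with parameter $\beta$, truncated at $t$.

**Lemma B.4.** *In the Gaussian model, let $x$ be a rescaled test noise patch.*

- *(a) If $S_y\ge z_y/2$ for both classes, then $\mathrm{err}\le2\exp(-z_{\min}d/(8\|\bar v\|^2))$.*
- *(b) Suppose that $(\langle\bar v_{j,r},x\rangle)_{j,r}$ is within total variation $\delta/2$ of $N(0,\frac{a^2}mI)$, that $4^{-m}\le\delta/2$, and that $A_{\pm1}\le A:=a^2\delta^2/(4m)$. Then $\mathrm{err}\ge1/2-\delta$.*

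*Proof.* (a) An error requires $q:=\sum_{j,r}\langle\bar v_{j,r},x\rangle^2\ge z_{\min}/2$. The variable $dq/\|\bar v\|^2$ is a convex combination of squared standard normals. Jensen's inequality gives $\mathbb E\exp(dq/(4\|\bar v\|^2))\le\sqrt2$. Apply Markov's inequality.

(b) We have $yf=S_y+yf_0$, where $f_0=\sum_{j,r}j\sigma(\langle\bar v_{j,r},x\rangle)$ is independent of $y$. Hence $\mathrm{err}\ge\frac12\mathbb P(|f_0|>A)$.

Under the product Gaussian law, some preactivation is positive except with probability $4^{-m}$. Condition on all the signs and on the other preactivations. Then $f_0$ is a constant plus or minus $(a^2/m)Z^2$. The density of $Z^2$ is decreasing, so $|f_0|\le A$ has conditional probability at most $\mathbb P(Z^2\le2mA/a^2)\le\delta$. In total, $\mathbb P(|f_0|\le A)\le2\delta$. ∎

## C Label Noise GD Forgets the Signal above the Threshold

### C.1 Proof of Lemma 4.1

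Work on the event of Lemma B.2. Let $\Omega$ be the set where all $A_y,B_y,P_i,Q_i\le L_1$ and all $P_i\ge1/L_2$. The numbers $L_1,L_2$ are given in Step 4. They are at most fixed powers of $\Lambda$ and do not depend on any choice in Steps 1–3. Let $\mathcal T$ be the exit time from $\Omega$, and let $T=\exp(h^{-1/5})$.

In this appendix, $O(\cdot)$ hides fixed powers of $\Lambda$. Note that $1/s\le n$. Within distance $2\sqrt h$ of $\Omega$, the maps $e,J,H$ have size and local Lipschitz constant $O(1)$. There, (3) also gives
$$H\succeq4\lambda_{\min}(K)\operatorname{diag}(P_i+Q_i)\succeq I/L_2 .$$
Each step has length $O(h)$. Steps 1–3 concern times up to and including $T\wedge\mathcal T$. They use Lemma B.3 at most a constant times $n$ times, so their total failure probability is below $\delta/2$.

**Step 1: the residuals.** Let $\mathcal L=\sum_i\int_0^{e_i}\phi_i$, where $\phi_i$ is viewed as a function of $e_i$. By (4), $\mathcal L\le\|e\|^2/8$. By (1), $\Delta\mathcal L=O(h\|e\|+h^2)$, and for some power $\Gamma_0$ of $\Lambda$,
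$$\mathbb E_t\Delta\mathcal L=-h\phi^\top H\phi+O(h^2)\le-\omega_t/\Gamma_0+\Gamma_0h^2 .\tag{9}$$
Apply Lemma B.3 to $\Delta Y=\Delta\mathcal L+h\mathcal L/\Gamma_0-\Gamma_0h^2$, and use (S). This gives
$$\mathcal L_t\le\exp(-ht/\Gamma_0)\mathcal L_0+\Gamma_0^2h+h^{1/4}.$$
By (4), $\|e_t\|\le a^2/100$ for $t\ge h^{-3/2}$.

At all times, $\kappa_{y_i}(|e_i|-1)\le\mathcal L_0+1\le2n\Lambda+1$. Hence $|y_if_i|\le Z_0$, where $Z_0$ is a power of $\Lambda$ independent of $L_1,L_2$.

**Step 2: negligible increments.** Let $\varepsilon$ be a fixed negative power of $\Lambda$, chosen in Step 3. Call a sequence $r_t$ *negligible* if, for all $t_1\le t_2$,
$$\Big|\sum_{t_1\le t<t_2}r_t\Big|\le O(\varepsilon)\big(1+h^2(t_2-t_1)\big),$$
with an implied factor independent of $\varepsilon$. A sufficient condition is
$$r_t=O(h\|e_t\|+h^{3/2}),\qquad\mathbb E_tr_t=O(\rho+h)\,\omega_t .\tag{10}$$
To see this, apply Lemma B.3 to $\Delta Y=\pm r_t+\varepsilon(\Delta\mathcal L-\Gamma_0h^2)$. By (9), its drift is at most $-\varepsilon\omega_t/(2\Gamma_0)$ when $C$ is large.

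Condition (10) covers any term of size $O(\rho h^2+h^3)$. It also covers $h^2(g_i^2-\kappa_{y_i})$ and $h^2(G_y^2-\nu_yn_y\kappa_y)$, multiplied by any $O(1)$ function of $\theta_t$.

Next let $\psi(\theta)\in\mathbb R^n$ have size and local Lipschitz constant $O(\rho)$ near $\Omega$. We claim that $h\langle\psi,g\rangle$ is negligible. Put $\beta=H^{-1}\psi$, and let $\bar\beta(\theta)$ be its average over the ball of radius $\sqrt h$ about $\theta$. The dimension of $\theta$ is at most $2m(n+1)$. Therefore:

- $\beta-\bar\beta=O(\rho\sqrt h)$;
- the derivative of $\bar\beta$ has size $O(\rho)$ and Lipschitz constant $O(\rho/\sqrt h)$.

Since $\Delta e=hHg+O(h^2)$,
$$r_t:=h\langle\psi,g\rangle-\Delta\langle\bar\beta,e\rangle=h\langle\beta-\bar\beta,Hg\rangle-\langle\Delta\bar\beta,e\rangle+O(\rho h^2).$$
Here $\mathbb E_tg=O(\|e\|)$, $\Delta\bar\beta=O(\rho h)$ and $\mathbb E_t\Delta\bar\beta=O(\rho h\|e\|+\rho h^{3/2})$. As $h^{3/2}\|e\|\le\omega_t$, the sequence $r_t$ satisfies (10). The term $\Delta\langle\bar\beta,e\rangle$ telescopes to $O(\rho)$, which proves the claim.

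**Step 3: the balance laws.** By (3),
$$\Delta u_{j,r,i}=2hjy_ig_i(u_{j,r,i})_++2hj\sum_k(K-I)_{ik}\,y_kg_k(u_{j,r,k})_+ .$$
The first term multiplies $\sigma(u_{j,r,i})$ by exactly $(1+2hjy_ig_i)^2$. The second is $O(\rho h)$. Since $\sigma'$ is Lipschitz,
$$P_i\leftarrow P_i(1+2hg_i)^2+h\langle\psi_i,g\rangle+O(\rho h^2),$$
where
$$(\psi_i)_k=4(K-I)_{ik}\,y_iy_k\sum_r(u_{y_i,r,i})_+(u_{y_i,r,k})_+ .$$
The analogous formula holds for $Q_i$, with the factor $(1-2hg_i)^2$. These vector fields are of the kind treated in Step 2. They remain so after multiplication by $P_i$, $Q_i$ or $1/P_i$.

Together with (2), this shows that, up to negligible terms,
$$\tfrac1s\Delta\log A_y-\sum_{i\in I_y}\Delta\log P_i=-4n_y\kappa_y(\nu_ys-1)h^2,$$
$$\tfrac1s\Delta\log B_y+\sum_{i\in I_y}\Delta\log P_i=-4n_y\kappa_y(\nu_ys+1)h^2,$$
$$\Delta(P_iQ_i)=-8\kappa_{y_i}h^2P_iQ_i .$$
Sum the first two, using $h^2T_y=O(1)$. Apply (S) to the third. For $\varepsilon$ small enough we obtain (5)–(7) up to time $T\wedge\mathcal T$.

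**Step 4: the process stays in $\Omega$.** Fix $t\le T\wedge\mathcal T$. Inequalities (5) and (6), with the initial bounds, give two implications.

- **(A)** If $P_i\le a^2/16$ for all $i\in I_y$, then $A_y<sa^2$.
- **(B)** If $P_i\ge4a^2$ for all $i\in I_y$, then $B_y<sa^2$.

We also have $P_iQ_i\le2a^4$ by (7), and $A_yB_y\le s^2a^4$ by (2).

Put $Z_1=Z_0+(32+s)a^2$. If $S_y\ge Z_1$, then $Q_i\ge S_y-y_if_i\ge32a^2$ on $I_y$. So $P_i\le a^2/16$ on $I_y$, contradicting (A). If $S_y\le-Z_1$, then $P_i\ge32a^2$ on $I_y$, contradicting (B). Thus $|A_y-B_y|\le Z_1$ and $|P_i-Q_i|\le2Z_1$. The product bounds now show that all four quantities are at most $L_1:=3Z_1$.

Put $L_2=10^6L_1/a^4$, so that $\theta_0\in\Omega$. Suppose that $P_i<1/L_2$ for some $i\in I_y$. Then (7) gives
$$(1-8\kappa_yh^2)^ta^4\le16(L_1/L_2+\varepsilon_0)\le32\cdot10^{-6}a^4 .$$
In particular $t\ge h^{-3/2}$. By (7) again, $P_kQ_k\le(a^2/100)^2$ for every $k\in I_y$. Also
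$$P_k-Q_k=P_i-Q_i+e_k-e_i\le3a^2/100 .$$
Hence $P_k\le a^2/25$ throughout $I_y$. But $A_y\ge S_y\ge z_y+e_i-P_i\ge sa^2$, contradicting (A).

So $\theta_t\in\Omega$ for every $t\le T\wedge\mathcal T$, and therefore $\mathcal T>T$. ∎

### C.2 Proof of Theorem 3.2

Part 1 is contained in Lemma 4.1.

**Response to fresh noise.** For one neuron, write $v_t-v_0=\sum_ic_ix_i$. Then
$$u_i(t)=u_i(0)+c_i+\sum_k(K-I)_{ik}c_k .$$
By (3), $c_i$ changes only when $0<u_i\le\sqrt{L_1}$, and then by $O(h)$. The running maximum $c_{\max}$ of the $|c_i|$ therefore satisfies $c_{\max}\le\sqrt{L_1}+a+n\rho\,c_{\max}+1$. Thus $\|v_t-v_0\|=O(1)$.

By Lemma B.2, the test preactivations are centered Gaussian with covariance $\frac{a^2}m(I+O(\rho))$. It follows that $\|\bar v_t\|^2\le4a^2d$. By Pinsker's inequality, the total variation hypothesis of Lemma B.4(b) also holds.

**Part 2.** Suppose $S_y<z_y/2$. Then $P_i\ge z_y+e_i-S_y\ge0.4z_y$ on $I_y$, so $X_y\ge b_y-1$. Since $t/T_y\le b_y-3$, (5) gives $\log(A_y(t)/A_y(0))>sn_y$.

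On the other hand, $A_y\le z_y/2+\sqrt{A_yB_y}\le z_y$. So this logarithm is at most $\log(4z_y/(sa^2))\le sn_y$, a contradiction. Hence $S_y\ge z_y/2$ for both classes, and Lemma B.4(a) applies.

**Part 3.** If $S_y\le0$, then $P_i\ge z_y+e_i\ge4a^2$ on $I_y$, and (B) gives $B_y<sa^2$. So in every case $S_y\ge-sa^2$, and
$$P_i\le(P_i-Q_i)_++\sqrt{P_iQ_i}\le2z_y .$$
Thus $X_y\le b_y+\log8$. Write $t=(b_y+3+\tau)T_y$ with $\tau\ge0$. By (5),
$$\frac1{sn_y}\log\frac{A_y(t)}{A_y(0)}\le-0.9-\tau+\varepsilon_0(b_y+4+\tau)\le-\frac\tau2 .$$
The assumed lower bound on $\tau$ gives $A_y(t)\le a^2\delta^2/(4m)$. Apply Lemma B.4(b). ∎

## D Label Noise GD Erases Memorization below the Threshold

### D.1 Proof of Proposition 4.2

Stop the process when $V$ first exceeds $L^6$. Since
$$\|\theta\|^2=\|v\|^2+\frac1s\sum_y(A_y+B_y)\le2V+\frac2s\sum_yz_y,$$
all steps up to that time lie in a ball whose radius is a fixed power of $L$. We work in this ball, and $O(\cdot)$ hides fixed powers of $L$. By (4), $\|e\|^2=O(\phi^\top e)$.

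Fix a negative power $\varepsilon$ of $L$ such that $2\varepsilon(R+1)\le1/(8L^2)$ on the ball. The constant $c$ is chosen last.

**Step 1: drift of $V$.** Up to a constant, $V=\|\theta\|^2-\frac1s\sum_yz_y\log A_y$. Homogeneity gives $(J\theta)_i=2y_if_i$. So (1) and (2) yield
$$\Delta V=4h\,g^\top e+h^2g^\top Hg+4h^2s\sum_yz_yG_y^2+O(h^3),$$
$$\mathbb E_t\Delta V=-4h\,\phi^\top e+h^2(R+R_*)+O(h\omega_t).\tag{11}$$

**Step 2: a corrector.** We construct a function $\Psi(\theta)\in[0,\varepsilon]$ such that
$$\mathbb E_t\Delta\Psi\ge-(2+\varepsilon)h\,\phi^\top e+h^2(R-\varepsilon),\qquad\Delta\Psi=O(h\|e\|+h^2).\tag{12}$$

Choose negative powers $\alpha_1\gg\alpha_2\gg\alpha_3$ of $L$, each sufficiently small in terms of $\varepsilon$ and its predecessors. In $J$, replace each positive part $u_+$ by $(u+\sqrt{u^2+\alpha_2^2})/2$. The resulting Gram matrix $\tilde H\succeq0$ is smooth in $\theta$, and $\tilde H-H=O(\alpha_2)$. With $\mathcal K=\operatorname{diag}(\kappa_{y_i})$, set
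$$M=(\tilde H+\alpha_1\mathcal K^{-1})^{-1}.$$
Then $\|\alpha_1M\|\le1$ and $MH=I-M(\alpha_1\mathcal K^{-1}+\tilde H-H)=O(1)$. Using this identity, its transpose and (4), we get
$$HMH=H+O(\alpha_1),$$
$$e^\top MH\phi=\phi^\top e-\alpha_1e^\top Me+O\big(\|e\|^3+(\alpha_2/\alpha_1)\|e\|^2\big).$$
The implied factors so far do not depend on the $\alpha$'s. The first two derivatives of $M$ are bounded by a polynomial in $L$, $1/\alpha_1$ and $1/\alpha_2$.

Fix a smooth function $\chi$ with $\chi(x)=x$ on $[0,1]$, with $\chi$ constant on $[2,\infty)$, and with $0\le\chi'\le1$. Define
$$\Psi=\alpha_3\,\chi(e^\top Me/\alpha_3)\in[0,2\alpha_3].$$
Wherever $\chi'\ne0$ we have $\|e\|^2=O(\alpha_3)$. Writing $M'[\cdot]$ for the directional derivative, the choice of the $\alpha$'s therefore gives
$$\langle\nabla\Psi,J^\top\phi\rangle=\chi'\cdot\big(2e^\top MH\phi+e^\top M'[J^\top\phi]\,e\big)\le(2+\varepsilon/2)\,\phi^\top e .$$

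From now on the implied factors may depend on the $\alpha$'s. The gradient of $\Psi$ has size $O(\|e\|)$ and is $O(1)$-Lipschitz. So the remainder $r=\Delta\Psi-\langle\nabla\Psi,\Delta\theta\rangle$ is $O(h^2)$, which proves the second part of (12). For the first part there are two cases.

- Suppose $\|e\|>h^{1/3}$. Then $h^{5/3}=O(h\phi^\top e)$, so the spare term $(\varepsilon/2)h\phi^\top e$ exceeds $|r|+h^2R$.
- Suppose $\|e\|\le h^{1/3}$. Then $\Psi=e^\top Me$ before and after the step. Substituting $\Delta e=hHg+O(h^2)$ and $\Delta M=M'[\Delta\theta]+O(h^2)$ gives
$$r=h^2g^\top HMHg+O(h^2\|e\|+h^3).$$
Since $M\succeq0$, we have $\mathbb E_t\,g^\top HMHg\ge\mathbb E\,\zeta^\top HMH\zeta\ge R-\varepsilon/2$. Hence $\mathbb E_tr\ge h^2(R-\varepsilon)$.

This proves (12).

**Step 3: concentration.** Define $Y$ by
$$\Delta Y=\Delta V-(2-2\varepsilon)\Delta\Psi+h^2(R-R_*)+h^{3/2}\|e\|^2-\frac{h^2}{2L^2}.$$
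By (11), (12) and the choice of $\varepsilon$,
$$\mathbb E_t\Delta Y\le-2\varepsilon h\,\phi^\top e+h^{3/2}\|e\|^2-\frac{3h^2}{8L^2}+O(h\omega_t).$$
For small $c$ this is at most $-\omega_t/\Gamma$, where $\Gamma$ is a fixed power of $L$. Also $\Delta Y=O(h\|e\|+h^2)$.

Lemma B.3 now gives (8) up to and including the stopping time, because $h^{1/4}+2\varepsilon+1/(2L)\le1/L$. The failure probability is at most $(L/h^2+1)\exp(-h^{-1/4})\le\exp(-h^{-1/5})$.

Finally, $R\ge0$ and $R_*\le L^4$. So (8) gives $V\le L+L^5+1<L^6$, and the process is not stopped by time $L/h^2$. ∎

### D.2 Proof of Theorem 3.3

Take $h$ small enough for Proposition 4.2, and work on its event.

**Step 1: a time-averaged bound.** Split $J^\top\zeta$ into its noise and signal components. Apply the definition of $\lambda$ to each neuron, with $c_i$ proportional to $\kappa_{y_i}^{1/2}(u_{j,r,i})_+$. This gives
$$R\ge4\lambda\sum_i\kappa_{y_i}(P_i+Q_i)+4s\sum_y\nu_yn_y\kappa_y(A_y+B_y).$$
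Subtract $R_*$ and use
$$n_y(A_y+B_y-z_y)=2n_yB_y+\sum_{i\in I_y}(e_i-P_i+Q_i).$$
The resulting term linear in $e$ has absolute value at most $\frac12h^{-1/2}\|e\|^2+O(\sqrt h)$. So (8) yields
$$V_{t_2}+h^2\!\!\sum_{t_1\le t<t_2}\!\Big[4(\lambda-\nu s)\sum_i\kappa_{y_i}(P_i+Q_i)+8s\sum_y\nu_yn_y\kappa_yB_y+\frac{\|e\|^2}{2\sqrt h}\Big]\le V_{t_1}+\frac2L .\tag{13}$$

From here on, $\lesssim$, $\asymp$ and the constants $c_1,C_1,C_2$ may depend on the data, width, initialization and flip law, but not on $h$. By (13), the process stays in the compact set $\{V\le V_0+1\}$, where $A_y$ is bounded away from zero. Put
$$\mathcal F^{\rm sig}=\sum_y(S_y-z_y)^2+\sum_{y:\nu_y>0}B_y,\qquad\mathcal F=\mathcal F^{\rm sig}+\sum_i(P_i+Q_i)\ \ge\ \mathcal E .$$
Since $S_{y_i}-z_{y_i}=e_i-P_i+Q_i$, the bracket in (13) is at least $c_1\mathcal F$ for some $c_1>0$.

**Step 2: the signal potential.** We claim that, for a constant $\bar D$,
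$$\mathcal F^{\rm sig}/C_1-C_1/L\le D-\bar D\le C_1(\mathcal F^{\rm sig}+1/L).\tag{14}$$
If $\nu_y>0$, the class-$y$ term of $D$ is $\asymp B_y+(A_y-z_y)^2\asymp B_y+(S_y-z_y)^2$.

If $\nu_y=0$, then $G_y=-\sum_{i\in I_y}\phi_i$. By (13), $h^2\sum_tG_y^2\lesssim\sqrt h$. So by (2), $|B_y-q/A_y|\lesssim\sqrt h\le1/L$, where $q=A_y(0)B_y(0)$. The function $A+q/A-z_y\log A$ has positive second derivative, and its minimum is where $A-q/A=z_y$. On a compact interval, its excess over the minimum is therefore $\asymp(A-q/A-z_y)^2$. This proves (14).

**Step 3: stability.** Fix $t_1$. For each neuron, let $U_t$ be the span of the patches on which it has been active ($u>0$) at some time in $[t_1,t]$. Define
$$N_t=\sum_{\text{neurons}}\|\operatorname{proj}_{U_t}v_t\|^2,\qquad Z_t=N_t+D_t-\bar D+(C_1+1)/L .$$
By (14), $Z_t\ge N_t+1/L$. Every active patch lies in $U_t$, so $\mathcal F_t\lesssim Z_t$.

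At time $t_1$ each subspace is spanned by currently active patches, and there are only finitely many sets of patches. Hence $N_{t_1}\lesssim\sum_i(P_i+Q_i)$, and $Z_{t_1}\lesssim\mathcal F_{t_1}+1/L$.

By (3), $\Delta v_t\in U_t$. So a step changes $Z$ and $V$ by the same amount, if $Z$ is evaluated before the subspaces are updated. Over any stretch with fixed subspaces, (13) then bounds the final value of $Z$, plus $c_1h^2\sum\mathcal F$, by three times the initial value of $Z$.

A patch that enlarges a subspace was inactive one step earlier, so its preactivation satisfies $0<u\lesssim h$. The projection of $v$ on the enlarged subspace is a linear function of its old projection and these preactivations. Only finitely many such linear maps occur. An enlargement therefore changes $N$ to a value $\lesssim N+h^2$, and so multiplies $Z$ by at most a constant.

There are at most $2mn$ enlargements. Consequently, for all $t_1\le t\le L/h^2$,
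$$\mathcal F_t+h^2\sum_{t_1\le t'<t}\mathcal F_{t'}\le C_2(\mathcal F_{t_1}+1/L).\tag{15}$$

**Step 4: geometric decay.** Let $l=\lceil2C_2^2/h^2\rceil$. By (15), some $t'\in[t_1,t_1+l)$ has $\mathcal F_{t'}\le(\mathcal F_{t_1}+1/L)/(2C_2)$. Applying (15) from $t'$ gives
$$\mathcal F_{t_1+l}\le\tfrac12\mathcal F_{t_1}+(C_2+1)/L .$$
Iterate this inequality, and use (15) for the intermediate times. Since $1/L=h^c$ and $\mathcal E\le\mathcal F$, the theorem follows. ∎

### D.3 Proof of Corollary 3.4

For stratified flips and $d\ge3$, Lemma B.1 gives $\lambda>0=\nu s$ almost surely.

In the other case we use the standard Davidson–Szarek bound. It says that a $(d-1)\times n$ standard Gaussian matrix has least singular value at least $\sqrt{d-1}-\sqrt n-\tau$, with probability at least $1-\exp(-\tau^2/2)$. It gives $\lambda\ge\lambda_{\min}(K)>\nu s$ with probability at least $1-\delta/2$.

On the first event of Lemma B.2 we have $A_{\pm1}(0)>0$, so Theorem 3.3 applies. After enlarging $C_*$, it gives $S_y\ge z_y/2$ throughout the stated interval.

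The vector $\bar v-v$ is constant in time and orthogonal to $v$. So for small $h$, (13) gives
$$\|\bar v_t\|^2\le\|\bar v_0\|^2+D_0+\frac2L\le4a^2d+\frac{2z_{\max}}s\log\frac{4z_{\max}}{sa^2}.$$
Insert this bound in Lemma B.4(a) and use $sd=\|\mu\|^2/\sigma_p^2$. ∎
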